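# Sharp limits of moment-based interaction screening for high-dimensional nonlinear classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovated interaction screening (IIS; Fan, Kong, Li and Zheng, 2015) finds the interaction variables of a quadratic Bayes rule from the first two moments of each class. This is exact for Gaussian classes. We determine how far the idea extends when the log-odds are exactly quadratic but the features are bounded rather than Gaussian. We allow the screen to see all $k$-dimensional marginals of both classes without error. Let $\Lambda$ bound the $\ell_1$ norm of the coefficients. The strongest interaction that every such screen can be made to miss has size $(2+o(1))(e\Lambda/4m)^m$ as $k\to\infty$, where $m$ is the largest odd integer below $k$. For $k\le3$ its size is of order $\Lambda$. When $\Lambda$ is large, the minimax excess error after screening falls from $1/2$ to $0$ at $k\asymp\sqrt\Lambda$. In particular, there are models satisfying all seven numbered conditions of Fan et al. in which the Bayes error is nearly zero and their two-step classifier does nearly as badly as random guessing.

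## 1. Introduction

A quadratic classifier in $p$ features has about $p^2/2$ candidate interactions. It is therefore common to discard most features by a screening step before the classifier is fitted. A feature lost at this step cannot be recovered later, so it matters which interactions a screen is able to see.

For two Gaussian classes, the interaction matrix of the Bayes rule is $\Sigma_2^{-1}-\Sigma_1^{-1}$. Fan, Kong, Li and Zheng [8] find its nonzero rows by comparing variances of linearly transformed features (IIS). They then fit a penalized logistic regression with all main effects and the retained interactions (IIS-SQDA). Their theory is stated for sub-Gaussian features and bounded quadratic log-odds. Two distinct Gaussian classes never have bounded log-odds, so the non-Gaussian case is central to their classification results.

Many other methods also use only low-dimensional summaries. The direct estimators of [5, 11] are functions of two moments. The Kolmogorov filter [14] uses one-dimensional marginals, and pairwise screens [2, 19] use two-dimensional ones. A stepwise method [10, 12] uses $k$-dimensional marginals for as long as its working model has at most $k$ variables. Gaussian-based selection is known empirically to be sensitive to nonnormality [12]. To our knowledge, the limits of this whole family of methods have not been determined.

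A small example shows the difficulty. Let the features be random signs, uniform given the products $Z_1Z_2$ and $Z_3Z_4$. Let the classes be equally likely, and give the products the following law.

| $(Z_1Z_2,\,Z_3Z_4)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| Class 1 | 8/30 | 14/30 | 7/30 | 1/30 |
| Class 2 | 1/30 | 7/30 | 14/30 | 8/30 |

The log-odds equal $(2Z_1Z_2+Z_3Z_4)\log2$. Yet $Z_3$ and $Z_4$ behave exactly like independent noise in every class-conditional marginal of dimension at most three.

This paper makes three contributions. First, we find the asymptotically exact threshold for sure screening from $k$-dimensional marginals. It is governed by rational approximation of the exponential function. Second, we construct models with $O(k^2)$ interactions of equal size in which $k$-dimensional marginals hide variables that are indispensable for classification. Third, we show that this square-root relation is optimal, and we determine the order of the error exponent beyond it.

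Two earlier works are closest to ours. Huggins, Adams and Broderick [9] fit logistic regression from moments by approximating the log-likelihood with a polynomial. That approximation converges only geometrically, and it needs degree of order $\Lambda$ when the log-odds range over $[-\Lambda,\Lambda]$. Our procedures converge supergeometrically for fixed $\Lambda$, need only degree of order $\sqrt\Lambda$ to classify, and have matching lower bounds.

Dagan and Feldman [6] match moments to order about $\mu^{-2/5}$ for separable data with margin $\mu$. They deduce a lower bound for all nonadaptive statistical queries, a wider class of procedures than ours. Our example matches marginals to order $\mu^{-1/2}$ and satisfies the logistic model exactly. Its lower bound also survives an unrestricted second step on the retained variables.

Section 2 gives the setting and a general construction. Section 3 treats sure screening, and Section 4 treats classification after screening. Section 5 is a discussion. The proofs are in Section 6.

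## 2. Model setting and motivation

Let $\mathbf z=(Z_1,\dots,Z_p)^T\in[-1,1]^p$ have label $Y\in\{-1,1\}$. Let $\mathbf x$ be the vector of monomials in $\mathbf z$ of degree at most two. Put $Q_\theta=\mathbf x^T\theta$ and $\Theta=\{\theta:\|\theta\|_1\le\Lambda\}$. The class $\mathcal P_p(\Lambda)$ consists of all laws of $(Y,\mathbf z)$ whose log-odds $Q$ equal $Q_\theta$ for some $\theta\in\Theta$. Equivalently,

$$P(Y=y\mid\mathbf z)=\omega\,e^{yQ/2},\qquad \omega=\{2\cosh(Q/2)\}^{-1}.\tag{1}$$

**Definition 1.** The *summary of order $k$* of a law is the collection of the laws of $(Y,\mathbf z_A)$ for $|A|\le k$. A *screen of order $k$* is a sequence of maps, indexed by $p$, from summaries of order $k$ to sets $\widehat{\mathcal I}\subset\{1,\dots,p\}$, with $\max|\widehat{\mathcal I}|=o(p)$.

The summary determines all class moments of degree at most $k$, so population IIS has order two. The definition is at the population level. Our lower bounds therefore apply to any sample procedure that is guaranteed to succeed whenever its input marginals are accurate enough, since the exact marginals are such an input.

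To measure interactions, write $E_*f=E(\omega f)/E\omega$ and $\|f\|_*^2=E_*f^2$. This weighted law is the normalized geometric mean of the two class distributions. The norm $\|\cdot\|_*$ is within a factor $\cosh^{1/2}(\Lambda/2)$ of the usual $L_2$ norm. The *interaction strength* of $Z_j$ is

$$\iota_j=\inf\{\|Q-H\|_*: H\text{ is quadratic and has no term }Z_jZ_l,\ 1\le l\le p\}.$$

If $E_*\mathbf x\mathbf x^T\succeq\phi^2I$, then $\iota_j$ is at least $\phi$ times the Euclidean norm of the interaction coefficients of $Z_j$.

Throughout, $k\ge2$ and

$$d=\lfloor k/2\rfloor-1,\qquad m=2d+1.$$

All our examples come from one construction. Fix $a,b>0$ and integers $N,\ell\ge1$. Let $\mathbb G=\{a(2i-N):0\le i\le N\}$, and let $h(w)=b\sum_iw_i$ for $w\in\{\pm1\}^\ell$. Suppose that a probability $\nu$ on $\mathbb G\times\{\pm1\}^\ell$ satisfies

$$\nu(t,w)=e^{t+h(w)}\,\nu(-t,-w),\tag{2}$$

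$$\sum_t t^j\nu(t,w)\ \text{ does not depend on }w,\qquad 0\le j\le d.\tag{3}$$

Call the pairs $\{2l-1,2l\}$, $l\le N$, *visible*. Choose $\ell$ disjoint *hidden* pairs $\{j_i,j_i'\}$ anywhere among the other coordinates. Draw $Y$ uniformly and, independently, $(T,W)\sim\nu$. Next draw $V$ uniformly from $\{v\in\{\pm1\}^N:a\sum_lv_l=T\}$. Finally draw $\mathbf z$ uniformly from $\{\pm1\}^p$ subject to

$$Z_{2l-1}Z_{2l}=YV_l,\qquad Z_{j_i}Z_{j_i'}=YW_i.$$

Write $t(\mathbf z)=a\sum_{l\le N}Z_{2l-1}Z_{2l}$ and $w(\mathbf z)=(Z_{j_i}Z_{j_i'})_{i\le\ell}$.

We will compare these models with Conditions 1–7 of [8]. In order, those conditions require:

1. sub-Gaussian classes;
2. eigenvalue bounds for the class covariance matrices;
3. a minimal size for the nonzero variance differences of the transformed features;
4. row-sparse precision matrices with bounded entries;
5. class probabilities bounded away from 0 and 1, which we read on the support of $\mathbf z$;
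6. a restricted eigenvalue bound for $E\mathbf x\mathbf x^T$;
7. a rate condition involving the tuning parameters and the density of $Q$ near zero.

**Proposition 1.** *Assume (2) and (3).*

*(i) The log-odds are $Q=t(\mathbf z)+h(w(\mathbf z))$, so the model lies in $\mathcal P_p(aN+b\ell)$.*

*(ii) The summary of order $k$ is unchanged if the last $p-2N$ features are replaced by independent random signs. In particular, it does not depend on where the hidden pairs are.*

*(iii) If (3) also holds for $j=1$, and $0<ET^2<(aN)^2$, then Conditions 1–6 of [8] hold with constants independent of $p$. The nonzero rows of $\Sigma_2^{-1}-\Sigma_1^{-1}$ all belong to visible variables.*

By (ii), for any screen of order $k$ and all large $p$, the hidden pairs can be placed outside $\widehat{\mathcal I}$. Randomization does not help, because a uniformly random placement meets $\widehat{\mathcal I}$ with probability $o(1)$. It remains to find out how important the hidden pairs can be.

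## 3. The threshold for sure screening

### 3.1. Main result

The strength of the strongest interaction that cannot be screened is

$$\rho^*(k,\Lambda)=\inf_{\text{screens of order }k}\ \limsup_{p\to\infty}\ \sup_{\mathcal P_p(\Lambda)}\ \max_{j\notin\widehat{\mathcal I}}\iota_j .$$

Define

$$\rho_k(\Lambda)=\frac{(d!)^2\,\Lambda^{2d+1}}{4^d\,(2d)!\,(2d+1)!}.$$

**Theorem 1.** *Fix $\Lambda_0>0$. There are $c,C>0$, depending only on $\Lambda_0$, such that the following hold for $0<\Lambda\le\Lambda_0$.*

*(a) If $k\in\{2,3\}$, then $c\Lambda\le\rho^*(k,\Lambda)\le\Lambda$.*

*(b) If $k\ge4$ and $\Lambda^2/k\le c$, then*

$$\left|\frac{\rho^*(k,\Lambda)}{\rho_k(\Lambda)}-1\right|\le\frac{C\Lambda^2}{k}.$$

*The lower bound in (b) holds already for models satisfying Conditions 1–6 of [8].*

Part (a) says that no screen of order two or three beats the empty set by more than a constant factor in the worst case.

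Part (b) gives the exact constant in two limits. As $\Lambda\to0$, the thresholds for $k=4,6,8$ are asymptotic to $\Lambda^3/48$, $\Lambda^5/11520$ and $\Lambda^7/6451200$. For fixed $\Lambda$ and $k\to\infty$, Stirling's formula gives

$$\rho^*(k,\Lambda)=(2+o(1))\left(\frac{e\Lambda}{4m}\right)^m .$$

In both limits, an odd order gives no asymptotic gain over the even order below it.

### 3.2. An optimal screen

Lemma 1 below gives a polynomial $g$ of degree at most $d$ for which $g(-t)/g(t)$ closely approximates $e^t$ on $[-\Lambda,\Lambda]$. Define

$$\Gamma(\theta')=\max_{\theta\in\Theta}E\{g(YQ_{\theta'})\,Y(Q_\theta-Q_{\theta'})\}.\tag{4}$$

This is the first-order optimality gap for the margin loss with derivative $-g$. It depends only on class probabilities and moments of degree at most $2d+2\le k$.

Let $\widehat\theta$ minimize $\Gamma$ over the vectors in $\Theta$ with at most $s_0$ nonzero entries. Retain the variables that appear in second-order terms of $Q_{\widehat\theta}$.

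For a suitable $s_0=s_0(k,\Lambda)$, this screen attains the upper bound in Theorem 1(b). The proof also shows that it does so, with probability tending to one, from the sample moments of $n$ observations whenever $\log p=o(n)$. Thus moments are asymptotically as informative as full marginals.

For $k=4$ we have $g(t)=1+\Lambda^2/16-t/2$. The loss is then that of a least squares regression of $(2+\Lambda^2/8)Y$ on $\mathbf x$, a quadratic analogue of the direct method of [15].

## 4. Post-screening classification

For a set $\mathcal I$, let $R(\mathcal I)$ be the infimum of the misclassification rate over rules that predict $Y=1$ exactly when

$$f(\mathbf z_{\mathcal I})+\sum_{j\notin\mathcal I}c_jZ_j>0,\tag{5}$$

where $f$ is arbitrary. These rules include every possible output of the second step of IIS-SQDA. Let $R^*$ be the Bayes error.

### 4.1. An example in which screening destroys the signal

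**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and integers $\ell,N_0$ with the following property. For every $k\ge2$ there is a model of the form in Section 2, with $a=b=\gamma$ and $N=N_0k^2$, such that:*

*(a) all conclusions of Proposition 1 hold, and $|Q|\ge\gamma$ almost surely;*

*(b) $R^*\le\varepsilon$;*

*(c) $R(\mathcal I)\ge1/2-\varepsilon$ whenever $\mathcal I$ contains no hidden variable.*

The hidden interactions in this model have the same coefficient as the visible ones.

Theorem 1 of [8] states that, under Conditions 1–4 and its growth and tuning assumptions, IIS returns the nonzero rows of $\Sigma_2^{-1}-\Sigma_1^{-1}$ with probability tending to one. In the model of Theorem 2 these rows are all visible. Moreover, the distribution functions of $Q$ are constant near zero, so the density in Condition 7 vanishes. This gives the following corollary.

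**Corollary 1.** *Take the model of Theorem 2 with $k$ fixed, and let $p$ grow polynomially in the sample size $n$. Run IIS as in Theorem 1 of [8], and use penalty parameters $\lambda_1\asymp\sqrt{(\log p)/n}$ and $\lambda_2=0$ in the second step. Then Conditions 1–7 of [8] hold, the logistic model is exact and sparse, and the oracle error is at most $\varepsilon$. With probability tending to one, IIS-SQDA has error at least $1/2-\varepsilon$.*

Section 3.1 of [8] also assumes, outside the numbered conditions, that the target rule retains its Gaussian form. Corollary 1 shows that this assumption cannot be weakened to the statement that the log-odds are quadratic. The corollary does not affect the results of [8] for logistic regression without screening.

### 4.2. The minimax excess error

Define

$$\mathcal E^*(k,\Lambda)=\inf_{\text{screens of order }k}\ \limsup_{p\to\infty}\ \sup_{\mathcal P_p(\Lambda)}\{R(\widehat{\mathcal I})-R^*\}.$$

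**Theorem 3.**

*(a) $\mathcal E^*(k,\Lambda)\to1/2$ as $k^2/\Lambda\to0$.*

*(b) For all $k\ge2$ and $\Lambda>0$,*

$$\mathcal E^*(k,\Lambda)\le3\exp\{-\min(k^2/\Lambda,\,k)/128\}.$$

*This bound is achieved by a quadratic classifier computed from moments of degree at most $k$.*

*(c) If $\sqrt\Lambda\le k\le\Lambda/12$, then $\mathcal E^*(k,\Lambda)\ge\exp(-14k^2/\Lambda)$.*

Thus, as $\Lambda\to\infty$, screening of order $k$ permits consistent classification if and only if $k/\sqrt\Lambda\to\infty$. When $k/\sqrt\Lambda\to0$, even an oracle second step is asymptotically no better than guessing in the worst case.

## 5. Discussion

For Gaussian classes, two moments identify the interaction variables. For general quadratic log-odds, no fixed number of moments does. Theorems 1 and 3 quantify the loss. When the classes overlap heavily, fourth moments already remove most of it. When the classes are well separated, the required order grows as the square root of the bound on the log-odds.

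The lower bounds concern screening, not the statistical difficulty of the model. Penalized logistic regression on all pairs escapes them, because its score involves many features at once.

We have not determined the constant in Theorem 1(a), or the constant multiplying $k^2/\Lambda$ in the exponent of Theorem 3. It would also be useful to know the threshold when a few rounds of screening may alternate with refitting.

## 6. Proofs of main theorems

### 6.1. Lemmas

In Lemma 1 and Section 6.3, implied constants depend only on $\Lambda_0$. The first lemma is Newman's construction [17], which Braess [4] used to prove Meinardus's conjecture on rational approximation of $e^t$. We include a proof to obtain a uniform error term.

**Lemma 1.** *Let $d\ge1$ and $0<\lambda\le\Lambda_0$, and suppose that $\delta=\lambda^2/d$ is sufficiently small. Then $m\rho_k(\lambda)/\lambda=O(\delta)$. Moreover, there is a real polynomial $g$ of degree at most $d$ such that $G(t)=e^{t/2}g(t)$ and $r(t)=\log\{G(t)/G(-t)\}$ satisfy, uniformly in $t=\lambda\cos\varphi$,*

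$$G(t)=1+O(\delta),\qquad r(t)=(-1)^d\rho_k(\lambda)\{\cos m\varphi+O(\delta)\}.$$

*Proof.* Put $c_d=(d!)^2/\{(2d)!\,m!\}$, so that $\rho_k(\lambda)=2c_d(\lambda/2)^m$. Since $c_d\le1/m!$, we have $m\rho_k(\lambda)/\lambda\le(\lambda/2)^{2d}/(2d)!=O(\delta)$.

The diagonal Padé denominator of the exponential is

$$q(u)=\sum_{j=0}^d\frac{(2d-j)!\,d!}{(2d)!\,(d-j)!}\frac{(-u)^j}{j!}.$$

It satisfies the classical identity [3]

$$e^uq(u)-q(-u)=\frac{(-1)^du^m}{(2d)!}\int_0^1s^d(1-s)^de^{su}\,ds.$$

For $j\le d$, the ratio of the $j$th coefficient of $q$ to that of $e^{-u/2}$ is $\prod_{i<j}\{1-i/(2d-i)\}$. For $j>d$ the ratio is zero. In both cases it lies in $[1-j(j-1)/(2d),\,1]$. Hence $F(u)=e^{u/2}q(u)=1+O(\delta)$ for complex $|u|\le\lambda/2$.

Let $S\sim\mathrm{Beta}(d+1,d+1)$, which has mean $1/2$ and variance $O(1/d)$. The identity gives

$$F(u)-F(-u)=(-1)^dc_du^m\,Ee^{(S-1/2)u}=(-1)^dc_du^m\{1+O(\delta)\}.$$

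Now take $u=(\lambda/2)e^{i\varphi}$ and set $g(\lambda\cos\varphi)=|q(u)|^2$. The right side is an even trigonometric polynomial of degree at most $d$, so this defines a polynomial $g$. Then $G(\pm t)=|F(\pm u)|^2$ and $r(t)=2\operatorname{Re}\log\{F(u)/F(-u)\}$. Both estimates follow, since $c_d|u|^m=O(\delta)$. ∎

**Lemma 2.** *Let $\ell=1$. Suppose that a nonzero function $D:\mathbb G\to\mathbb R$ satisfies $\sum_tD(t)t^j=0$ for $0\le j\le d$, and that*

$$\nu_0(t,w):=e^{bw}D(t)+e^tD(-t)\ge0\quad\text{for all }t,w.$$

*Then the normalization $\nu$ of $\nu_0$ satisfies (2) and (3). Under the weighted law, $(t,w)=(t(\mathbf z),w(\mathbf z))$ has distribution proportional to $e^{-(t+bw)/2}\nu(t,w)$. Each hidden variable has strength $\iota$ given by*

$$\iota^2=b^2\{1-(E_*wt)^2/E_*t^2\}.\tag{6}$$

*Proof.* Substitution gives (2). Also $\nu_0(t,1)-\nu_0(t,-1)=2D(t)\sinh b$, which gives (3) and shows that $\nu_0\ne0$.

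By (1) and Proposition 1(i), $\omega P(\mathbf z)=e^{-Q/2}P(Y=1,\mathbf z)$. This identifies the weighted law. It is symmetric in $(t,w)$ by (2), and $\mathbf z$ remains uniform given $(t,w)$.

Consider the residual $w-t\,E_*(wt)/E_*t^2$. By exchangeability it is orthogonal to each visible product. By sign symmetry it is orthogonal to every other monomial of degree at most two, except the hidden product. This proves (6). ∎

The last lemma is Maurey's sampling argument.

**Lemma 3.** *For $\theta\in\Theta$ and an integer $s\ge1$, there is $\theta'\in\Theta$ with at most $s$ nonzero entries and $E(Q_\theta-Q_{\theta'})^2\le\Lambda^2/s$.*

*Proof.* Write $\theta$ as the mean of a random vertex of $\Theta$, and average $s$ independent copies. For each $\mathbf z$, the resulting value of $Q$ has variance at most $\Lambda^2/s$. ∎

### 6.2. Proof of Proposition 1

(i) Given $Y=y$, the probability of $\mathbf z$ equals $2^{-(p-N-\ell)}\nu(yt,yw)$ divided by the number of $v$ with $a\sum_l v_l=yt$. That number does not depend on $y$. The claim follows from (2).

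(ii) The summary is determined by the quantities $E(\prod_{j\in A}Z_j\mid Y)$ for $|A|\le k$. These vanish unless $A$ is a union of visible and hidden pairs. If such a union includes a hidden pair, it includes at most $d$ visible pairs.

Given $(T,W)$, the mean of a product of $j$ distinct coordinates of $V$ is the normalized $j$th elementary symmetric polynomial of $V$. By Newton's identities, this is a polynomial in $T$ of degree at most $j$. (This is the symmetrization of Minsky and Papert [16].) By (3), every polynomial in $T$ of degree at most $d$ is orthogonal to every nonempty product of the $W_i$. So the expectation vanishes whenever $A$ meets the last $p-2N$ coordinates.

(iii) Given $(Y,V,W)$, the variable $\mathbf v^T\mathbf z$ is a weighted sum of independent signs with variance at most $2\|\mathbf v\|_2^2$. This gives Condition 1.

The class means are zero. Each class covariance matrix is the identity except for the entries $\pm ET/(aN)$ on visible pairs. By (2), the support of $T$ is symmetric, so $|ET|<aN$. Conditions 2 and 4 and the claim about rows follow.

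Condition 3 concerns transformed features whose two class variances differ. These variances do not depend on $n$ or $p$. Their arithmetic mean therefore exceeds their geometric mean by a fixed factor, as required. Condition 5 holds because $Q$ is bounded.

For Condition 6, the $N+\ell$ pair products are orthogonal to all other coordinates of $\mathbf x$. It suffices to show that their Gram matrix, which does not depend on $p$, is nonsingular. By (3) for $j=0,1$, the vector $W$ is uniform and is uncorrelated with $V$. The eigenvalues of $EVV^T$ are $ET^2/(a^2N)$ and $\{1-ET^2/(aN)^2\}N/(N-1)$. Both are positive. ∎

### 6.3. Proof of Theorem 1

*Part (a).* Always $\iota_j\le\|Q\|_*\le\Lambda$. For the lower bound, use Lemma 2 with $N=1$, $b=\Lambda/3$, $a=2b$ and $D(\pm a)=\mp1$. Then $\nu_0>0$, and the weighted law gives $(a,w)$ mass proportional to $\sinh\{(a-bw)/2\}$. Formula (6) becomes

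$$\iota^2=b^2\{1-\tanh^2(b/2)/\tanh^2b\}\ge c^2\Lambda^2 .$$

*Lower bound in (b).* Write $\delta=\Lambda^2/d$, which is of order $\Lambda^2/k$, and put $\lambda=\Lambda-\rho_k(\Lambda)$. By Lemma 1,

$$\rho_k(\lambda)=\rho_k(\Lambda)\{1-\rho_k(\Lambda)/\Lambda\}^m=\rho_k(\Lambda)\{1+O(\delta)\}.$$

Take $g$ and $r$ from Lemma 1 for this $\lambda$. We turn the alternation of $r$ into a measure, as in de la Vallée Poussin's lower bound for best approximation. Let $t_i=\lambda\cos(i\pi/m)$ for $0\le i\le m$. For a large constant $C_1$, the number $b=(1-C_1\delta)\rho_k(\lambda)>0$ satisfies

$$(-1)^{d+i}r(t_i)>b\qquad(0\le i\le m).\tag{7}$$

The divided-difference weights $\beta_i=1/\prod_{j\ne i}(t_i-t_j)$ have sign $(-1)^i$ and annihilate polynomials of degree at most $2d$. At these Chebyshev points the $|\beta_i|$ are equal, except that the two end weights are halved.

Choose $N$ large, set $a=\lambda/N$, and move the nodes symmetrically to nearby points of $\mathbb G$. By continuity, we can keep (7) and have $\max_i|\beta_i|\le3\min_i|\beta_i|$ for the recomputed weights. Since $m$ is odd, $t_{m-i}=-t_i$ gives $\beta_{m-i}=-\beta_i$.

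Set $D(t_i)=(-1)^{d+1}\beta_i\,g(-t_i)$, and $D=0$ elsewhere. Then $D$ annihilates polynomials of degree at most $d$. By (7),

$$\nu_0(t_i,w)=(-1)^d\beta_i\,g(-t_i)\{e^{r(t_i)}-e^{bw}\}>0 .$$

So Lemma 2 applies. The model lies in $\mathcal P_p(\Lambda)$ because $\lambda+b\le\Lambda$.

It remains to evaluate (6). The mass of $\nu_0$ at $t_i$ is

$$2|\beta_i|\,g(-t_i)\,|e^{r(t_i)}-\cosh b|\asymp|\beta_i|\,b .$$

Hence the laws of $T$ under $\nu$, and of $t$ under the weighted law, are within constant factors of the uniform law on the nodes. Thus $E_*t^2\asymp\lambda^2$, and Proposition 1(iii) applies.

Next, $|E_*wt|\le C\,|E(WTe^{-T/2}e^{-bW/2})|$. Dropping the last exponential costs $O(\lambda b)$. By (3), we may then subtract from $Te^{-T/2}$ its Taylor polynomial of degree $d$, which leaves $O(\lambda^{d+1}/d!)$. Therefore

$$(E_*wt)^2/E_*t^2=O\{b^2+\lambda^{2d}/(d!)^2\}=O(\delta).$$

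The hidden variables thus have strength $\rho_k(\Lambda)\{1+O(\delta)\}$. By Proposition 1(ii), they can be placed outside $\widehat{\mathcal I}$.

*Upper bound in (b).* Now take $g,G,r$ from Lemma 1 with $\lambda=\Lambda$, and write $\rho=\rho_k(\Lambda)$. Let $\Phi$ be a polynomial with $\Phi'=-g$. Any minimizer of $E\Phi(YQ_\theta)$ over $\Theta$ has $\Gamma=0$, by first-order optimality.

The gap $\Gamma(\theta')$ is Lipschitz in $Q_{\theta'}\in L_2$, with a constant depending only on $k$ and $\Lambda$. By Lemma 3, we can therefore choose $s_0(k,\Lambda)$ so that $\Gamma(\widehat\theta)\le\delta\rho^2$.

For the sample version, expand the integrand of (4) into monomials in $(Y,\mathbf z)$. The sum of the absolute coefficients is bounded in terms of $k$ and $\Lambda$. By Hoeffding's inequality and a union bound, the empirical gap is uniformly within $O_P(\sqrt{(\log p)/n})$ of $\Gamma$. So in either version we may assume $\Gamma(\widehat\theta)\le2\delta\rho^2$.

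Put $\widehat Q=Q_{\widehat\theta}$, $H=\widehat Q-Q$ and $r=r(\widehat Q)$. By (1),

$$-E\{g(Y\widehat Q)Y\mid\mathbf z\}=\omega\{e^{H/2}G(-\widehat Q)-e^{-H/2}G(\widehat Q)\}=2\omega\{G(\widehat Q)G(-\widehat Q)\}^{1/2}\sinh\frac{H-r}{2}.$$

Taking the true parameter for $\theta$ in (4) gives

$$E_*\Big[\{G(\widehat Q)G(-\widehat Q)\}^{1/2}\,2H\sinh\frac{H-r}2\Big]\le C\delta\rho^2 .$$

Where $H(H-r)\ge0$, we have $2H\sinh\{(H-r)/2\}\ge H(H-r)$. Elsewhere $|H-r|\le|r|=O(\delta)$, so the two sides agree up to a factor $1+O(\delta)$. Hence $E_*\{\psi H(H-r)\}\le C\delta\rho^2$ for some function $\psi=1+O(\delta)$.

Since $|r|\le\rho\{1+O(\delta)\}$, the Cauchy–Schwarz inequality yields

$$(1-C\delta)\|H\|_*^2\le(1+C\delta)\rho\|H\|_*+C\delta\rho^2 .$$

Thus $\|H\|_*\le\rho\{1+O(\delta)\}$. A discarded variable appears in no second-order term of $\widehat Q$, so its strength is at most $\|H\|_*$. At most $2s_0$ variables are retained. ∎

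### 6.4. Proof of Theorem 2

Most of the mass of $\nu$ will lie on $t=\gamma-h(w)$. There the sum $t+h$ determines the label, although neither term predicts it well alone. A small additional mass will enforce (3). We place it on quadratically spaced nodes, as in Špalek's dual polynomial for OR [20]. The underlying square-root phenomenon goes back to Linial and Nisan [13].

*Step 1: interpolation bounds.* Let $\gamma\ge4$, let $\ell$ be odd, and let $J\ge16$ be an integer. Put

$$B=(\ell+1)\gamma,\qquad t_0=B,\qquad t_j=JBj^2\quad(1\le j\le k),\qquad N=2J(\ell+1)k^2 .$$

With $a=b=\gamma$, the grid $\mathbb G$ consists of the even multiples of $\gamma$ in $[-2t_k,2t_k]$. It contains all the points $\pm t_j$ and $\pm\gamma-h(w)$. Note that $|h|\le B-\gamma$.

Let $L_0,\dots,L_k$ be the Lagrange basis at $t_0,\dots,t_k$. For $i\ge1$,

$$|L_i(t)|=\frac{|t-B|}{t_i-B}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\prod_{j\ge1,\,j\ne i}\Big|1-\frac t{t_j}\Big|\le\frac{4(|t|+B)}{JB\,i^2}\,e^{2|t|/(JB)} .$$

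Also $L_0-1=-\sum_{i\ge1}L_i$. Set $\alpha_0=2$ and $\alpha_i=i^{-2}$ for $i\ge1$, so that $\sum_i\alpha_i\le4$. Write $\widetilde L_i=L_i-1\{i=0\}$. For all $i$, $j$ and $w$ we obtain

$$|\widetilde L_i(t)|\le16\alpha_i/J\quad(|t|\le B),\qquad e^{h(w)-t_j}|L_i(-t_j)|\le2e^{-\gamma}\alpha_i .\tag{8}$$

For $j=0$, the second bound follows from the first. For $j\ge1$, it follows from $|L_i(-t_j)|\le\alpha_i(1+8j^2e^{2j^2})$ and $h(w)-t_j\le-\gamma-16j^2$.

*Step 2: the measure.* Let $\mathbf 1_t$ denote a unit mass at $t$. For nonnegative numbers $u_j(w)$, define

$$\nu_0(\cdot,w)=\mathbf 1_{\gamma-h(w)}+e^{-\gamma}\mathbf 1_{-\gamma-h(w)}+\sum_{j=0}^k\big\{u_j(w)\mathbf 1_{t_j}+u_j(-w)e^{h(w)-t_j}\mathbf 1_{-t_j}\big\}.$$

This satisfies (2), and $|t+h(w)|\ge\gamma$ on its support. With $\eta=64/J$, we seek $u$ such that

$$\sum_tL_i(t)\,\nu_0(t,w)=(1+e^{-\gamma})1\{i=0\}+\eta\alpha_i\quad\text{for all }i,w.\tag{9}$$

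Equation (9) is the fixed point equation

$$u_i(w)=\eta\alpha_i-\widetilde L_i(\gamma-h(w))-e^{-\gamma}\widetilde L_i(-\gamma-h(w))-\sum_ju_j(-w)e^{h(w)-t_j}L_i(-t_j).$$

Suppose that $0\le u_j\le2\eta\alpha_j$ for all $j$. By (8), the last three terms have total absolute value at most $(32/J+16\eta e^{-\gamma})\alpha_i\le\eta\alpha_i$. So the right side maps this box into itself, and Brouwer's theorem gives a solution.

Let $\nu$ be the normalization of $\nu_0$. By (9), it satisfies (3) for every degree up to $k$. Also $0<ET^2\le(aN)^2/4$. This proves (a), and it gives $R^*\le e^{-\gamma}$.

Let $\nu'$ be the law of $(\gamma-h(W),W)$ for uniform $W$. Summing (9) over $i$ shows that $\nu$ is within total variation distance $e^{-\gamma}+4\eta$ of $\nu'$.

*Step 3: rules that are linear in the hidden variables.* Consider a rule based on

$$f+\sum_{i\le\ell}(c_iZ_{j_i}+c_i'Z_{j_i'}),$$

where $f$ is any function of the other features. Let $\chi(t,w)$ be the probability that it predicts 1 given $(t(\mathbf z),w(\mathbf z))=(t,w)$. Its error is $\frac12E\{1-\chi(T,W)+\chi(-T,-W)\}$. If $R'$ is the same expression under $\nu'$, then

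$$1-2R'=E\chi(\gamma-h(W),W)-E\chi(-\gamma-h(W),W).$$

Choose an index $i$ uniformly, and let $W^\pm$ be $W$ with its $i$th coordinate set to $\pm1$. The law of $W^\pm$ has density $1\pm\ell^{-1}\sum_jw_j$, so it is within total variation distance $1/(2\sqrt\ell)$ of uniform. Since $\gamma-h(W^+)=-\gamma-h(W^-)$,

$$1-2R'\le\ell^{-1/2}+E\max_t|\chi(t,W^+)-\chi(t,W^-)|.\tag{10}$$

Given $(t,w)$, the linear part of the rule is $\sum_j\xi_j(c_j+c_j'w_j)$, where the $\xi_j$ are independent signs. They are independent of $f$, whose law depends only on $t$. Order the pairs so that $\sigma_j=|c_j|+|c_j'|$ is nonincreasing. Changing $w_i$ can alter the decision only if $f$ plus the terms with $j\ne i$ lies in $(-\sigma_i,\sigma_i]$.

Let $K_i$ count the indices $j<i$ with $|c_j+c_j'W_j|=\sigma_j$. Erdős's Littlewood–Offord theorem [7] states that a random signed sum of $K$ numbers, each of size at least $\sigma>0$, lies in a given half-open interval of length $2\sigma$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}$. This is at most $(K+1)^{-1/2}$.

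The count $K_i$ dominates a $\mathrm{Bin}(i-1,1/2)$ variable. Hence $E(K_i+1)^{-1}\le2/i$, and so $E(K_i+1)^{-1/2}\le\sqrt{2/i}$. Averaging over $i$ bounds the last term of (10) by $3/\sqrt\ell$.

The error of the rule is therefore at least

$$1/2-2/\sqrt\ell-e^{-\gamma}-256/J .$$

Taking $\ell$, $\gamma$ and $J$ large in terms of $\varepsilon$ proves (b) and (c). ∎

### 6.5. Proof of Theorem 3

*Part (a).* A constant rule gives $\mathcal E^*\le1/2$. If $\Lambda\ge\gamma(N_0k^2+\ell)$, then Theorem 2 and Proposition 1(ii) give $\mathcal E^*\ge1/2-2\varepsilon$.

*Part (b).* We truncate the Chebyshev expansion of the exponential, as in [1, 18], and use the result as a loss. Let $\mathcal T_j$ be the $j$th Chebyshev polynomial. Let $S$ be the difference of two independent Poisson$(\Lambda/4)$ variables. For all complex $v$,

$$E\cosh(vS)=\exp\{\Lambda(\cosh v-1)/2\}.$$

Hence $E\mathcal T_{|S|}(1-t/\Lambda)=e^{-t/2}$. Define

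$$\Phi(t)=E\big[\mathcal T_{|S|}(1-t/\Lambda)\,1\{|S|\le k/2\}\big],\qquad\tau=P(|S|>k/2).$$

The polynomial $\Phi$ has degree at most $k/2$, so $E\Phi(YQ_\theta)$ is determined by moments of degree at most $k$. Chernoff's bound with $v=\frac12\min(k/\Lambda,1)$, together with $\cosh v-1\le v^2$, gives

$$\tau\le2\exp\{-\min(k^2/\Lambda,k)/8\}.$$

For $0\le t\le\Lambda$ we have $|\Phi(t)-e^{-t/2}|\le\tau$. For $-\Lambda\le t\le0$, put $u=1-t/\Lambda\ge1$. There $\Phi$ is nonincreasing in $t$. By the Cauchy–Schwarz inequality and $\mathcal T_j(u)^2\le\mathcal T_j(2u^2-1)$,

$$0\le e^{-t/2}-\Phi(t)\le\tau^{1/2}e^{\Lambda(u^2-1)/2}\le\tau^{1/2}e^{3|t|/2}.$$

Let $[t]$ be $t$ clipped to $[-M,M]$, where $M=\frac14\log(1/\tau)$. Treating the cases $t<-M$, $|t|\le M$ and $t>M$ separately gives

$$e^{-[t]/2}-2\tau^{1/8}\le\Phi(t)\le e^{-t/2}+\tau\qquad(|t|\le\Lambda).$$

Minimize $E\Phi(YQ_\theta)$ over the vectors in $\Theta$ with at most $s_0$ nonzero entries. By Lemma 3, for a suitable $s_0(k,\Lambda)$ the minimizer $\widehat Q$ satisfies $E\Phi(Y\widehat Q)\le E\Phi(YQ)+\tau$. Hence

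$$Ee^{-Y[\widehat Q]/2}-Ee^{-YQ/2}\le4\tau^{1/8}.\tag{11}$$

We finish with the standard calibration argument [21]. By (1), $E(e^{-Yv/2}\mid\mathbf z)=2\omega\cosh\{(Q-v)/2\}$. This is minimized at $v=Q$, and it is at least 1 when $vQ\le0$. So wherever the decision of $\widehat Q$ differs from the Bayes decision, the conditional excess in (11) is at least $1-2\omega\ge\frac12\tanh^2(Q/2)$.

The excess error is the integral of $|\tanh(Q/2)|$ over that set. By the Cauchy–Schwarz inequality it is at most $\sqrt8\,\tau^{1/16}$, which gives the stated bound. The rule uses at most $2s_0$ variables.

*Part (c).* Put $\kappa=k^2/\Lambda$, so that $1\le\kappa\le\Lambda/144$. Let $t_0,\dots,t_d$ be the Chebyshev extreme points of the interval $[36\kappa,\,36\kappa+\Lambda/2]\subset[0,3\Lambda/4]$, with Lagrange basis $L_i$. For $t\ge0$ the numbers $L_i(-t)$ alternate in sign. Therefore

$$\sum_i|L_i(-t)|=\mathcal T_d\{1+4(t+36\kappa)/\Lambda\}\le\exp\sqrt{2\kappa(t+36\kappa)},$$

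where we used $\mathcal T_d(1+v)\le e^{d\sqrt{2v}}$ and $d\le k/2$. The right side is at most $e^{t/3}$ when $t\ge36\kappa$. Consequently,

$$\sum_i|L_i(0)|<e^{9\kappa},\qquad e^{1-t_j}\sum_i|L_i(-t_j)|<1/2\quad\text{for all }j.$$

These strict inequalities persist when the nodes are moved to a fine enough grid $\mathbb G$ with $aN=3\Lambda/4$. By contraction in $\ell_1$, the equations

$$D(t_i)=-L_i(0)-\sum_je^{1-t_j}|D(t_j)|\,L_i(-t_j)$$

then have a solution with $\sum_i|D(t_i)|\le2e^{9\kappa}$.

Set $D(0)=1$ and $D(-t_j)=e^{1-t_j}|D(t_j)|$, with $D=0$ elsewhere. Then $D$ annihilates every $L_i$, and hence every polynomial of degree at most $d$. With $b=1$,

$$\nu_0(0,w)=e^w+1,\qquad\nu_0(t_j,w)=e^wD(t_j)+e|D(t_j)|\ge0 .$$

Nonnegativity at $-t_j$ follows from (2). So Lemma 2 gives a model in $\mathcal P_p(\Lambda)$. The total mass of $\nu_0$ is at most $6+8e\sum_j|D(t_j)|\le50e^{9\kappa}$.

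On the event $t(\mathbf z)=0$, the Bayes decision is the product of the two hidden signs. For each value of the other features, a rule that is linear in these signs disagrees with their product at one or more of the four corners. Its excess error is therefore at least

$$\frac14\{\nu(0,1)-\nu(0,-1)\}\ge\frac{\sinh1}{100}\,e^{-9\kappa}\ge e^{-14\kappa}.$$

Proposition 1(ii) completes the proof. ∎
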